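# Cure regression with an unspecified censoring risk score: the exact minimax rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burke and Patilea fit a cure regression model without modelling the latency, but they need an accurate estimate of how censoring depends on the covariates. We determine the cost of leaving that dependence unspecified too. Consider a logistic cure model with bounded covariates whose law has no atoms, in which susceptible subjects fail by a known time $\tau$. Let censoring have proportional hazards with a known baseline and an arbitrary measurable risk score, and let the probability of being uncensored at $\tau$ be at least a known number $e^{-L}$. Under unlimited follow-up, the minimax error for the cure coefficients has the exact order
$$(n\log n)^{-1/2}\exp\{2\sqrt{L\log n/\pi}\}$$
for any fixed number of covariates, and no estimator is root-$n$ consistent at every law in the model. The rate is attained by logistic regression on explicit labels built from the censoring times beyond $\tau$. This estimator also tolerates a risk score that is unobserved and dependent on the event time, and it supports Wald inference and oracle variable selection. An unknown Weibull shape in a compact range costs at most a power of $\log n$. If follow-up ends at a fixed time after $\tau$, the error is still $n^{-1/2+o(1)}$, and we find the leading term of the loss. If it ends at $\tau$, uniformly consistent estimation is impossible.

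**Keywords.** Analytic extrapolation; Dependent censoring; Minimax lower bound; Mixture cure model; Synthetic responses.

**MSC 2010 subject classification:** 62N01, 62N02, 62C20

## 1 Introduction

In many time-to-event studies, part of the population is immune to the event. Write $T\in(0,\infty]$ for the event time and $B=\mathbb 1(T=\infty)$ for the cure status. A cure regression model specifies $\Pr(B=1\mid X)=p(X;\theta)$ for a covariate vector $X$. Because $T$ is censored by a time $C$, inference on $\theta$ involves two nuisance parameters: the conditional law of $C$, and that of the latency $T_0$, the event time of a susceptible subject.

The usual procedures model the latency (Peng and Dear, 2000; Sy and Taylor, 2000). Others smooth over the covariates (Xu and Peng, 2014; Patilea and Van Keilegom, 2020). Recent work permits dependent censoring through parametric margins and a copula (Delhelle et al., 2026). Burke and Patilea (2021) leave the latency arbitrary and replace $B$ in the Bernoulli likelihood by a label obtained from inverse probability censoring weighting. They prove root-$n$ normality and an oracle property for the adaptive lasso, provided that the estimated censoring law has an iid representation. Their examples secure this through a correct model for the effect of $X$ on $C$, such as Cox's, or through smoothness in a known index.

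We ask how much survives if the effect of $X$ on $C$ is as arbitrary as its effect on $T_0$. Missing data theory suggests a pessimistic answer. With arbitrary response and missingness regressions, a mean cannot be estimated uniformly consistently (Robins and Ritov, 1997). Higher-order methods need smoothness proportional to the dimension to reach the root-$n$ rate (Robins et al., 2008).

Cure models have a feature that changes this answer. Subjects who remain under observation after the cure threshold are all cured, and their censoring times show how quickly cured subjects drop out. Under proportional hazards with a known baseline, this information can be extrapolated backwards to count the cured subjects lost earlier. We show that the resulting error is $n^{-1/2+o(1)}$ without any smoothness in $X$. Our main lower bound shows that the $n^{o(1)}$ factor cannot be removed, and determines it up to a constant under unlimited follow-up. Unlike Burke and Patilea, we need known bounds on the threshold and on the censoring probability. We know of no earlier uniformly consistent estimator, or lower bound, for this model.

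The analysis draws on several earlier ideas. Donoho and Liu (1991) and Polyanskiy and Wu (2019) express the minimax risk of a linear functional through a modulus of continuity, and the latter evaluate such moduli by complex analysis. Our work consists in solving an extremal problem of this type and embedding its solution in the cure model. The closest analytic result is that of Brown and Grabovsky (2024). They show that completely monotone functions can be extrapolated to the right with a power-law error, whose exponent involves the arcsine function used below, and cannot be extrapolated to the left. Leftward extrapolation is possible here because the censoring rates are bounded. The mixing density of an exponential mixture is estimable only at logarithmic rates (Rebafka and Roueff, 2015), so we avoid estimating it. Rates of the general form $n^{-1/2}\exp\{c(\log n)^a\}$ also occur in supersmooth deconvolution (Lacour, 2006).

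Section 2 defines the model and Section 3 the estimators. Section 4 states the upper and lower bounds, and Section 5 discusses their scope. All proofs are in the Appendix (Section 6).

## 2 Preliminaries

We observe $n$ independent copies of $(Y,\Delta,X)$, where $Y=T\wedge C$ and $\Delta=\mathbb 1(T\le C)$. The cure probability is $p(x;\theta)=1/\{1+\exp(-x^\top\theta)\}$. The symbol $\pi$ always denotes the usual constant.

Suppose that $T_0\le\tau$ and
$$S_C(t\mid x)=\Pr(C>t\mid X=x)=\exp\{-w(x)\Lambda(t)\},\qquad S_C(\tau\mid x)\ge e^{-L}.$$
Here $\tau$, $L>0$ and $\Lambda$ are known, and $\Lambda$ increases continuously and strictly from $0$ to $\infty$. Cox's model takes $\log w(x)$ to be linear, whereas we require only that $w$ be positive and measurable. After the time change $t\mapsto\Lambda(t)/\Lambda(\tau)$, we may assume that
$$\tau=1,\qquad S_C(t\mid x)=e^{-w(x)t},\qquad 0<w(x)\le L. \tag{1}$$

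We fix the law of $X$ and consider two models, both with $\theta$ in a set $\Theta$.

* The model $\mathcal P$ consists of all triples $(\theta,w,F)$, where $w$ satisfies (1) and $F_x$ is an arbitrary conditional latency law on $(0,1]$. The variables $B$, $T_0$ and $C$ are independent given $X$, as in Burke and Patilea (2021).
* The model $\mathcal P^+$ consists of all laws for which $T\in(0,1]\cup\{\infty\}$, $\Pr(B=1\mid X)=p(X;\theta)$ and
$$\Pr(C>t\mid X,T,W)=e^{-Wt} \tag{2}$$
for some unobserved variable $W\in(0,L]$.

Taking $W=w(X)$ shows that $\mathcal P\subset\mathcal P^+$. In $\mathcal P^+$ the frailty $W$ may depend in any way on the latency and the cure status. We prove upper bounds over $\mathcal P^+$ and lower bounds over $\mathcal P$.

Let $\psi$ be a bounded function vanishing on $[0,1]$. Since $Y>1$ forces $B=1$ and $Y=C$, we have $\psi(Y)=B\psi(C)$. Hence
$$\mathbb E\{\psi(Y)\mid X,T,W\}=B\{1+\beta(W)\},\qquad \beta(v)=\int_1^\infty\psi(t)ve^{-vt}\,dt-1. \tag{3}$$
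Thus $\psi(Y)$ can stand in for $B$ whenever $\beta$ is small on $(0,L]$.

## 3 Estimation and inference

### 3.1 Likelihood-based estimation

Let $N$ be the least positive integer with $\pi N/2-3\sqrt{LN}\ge\frac12\log n$. Put
$$\rho=\sqrt{LN},\qquad K=N^2,\qquad w_k=\frac{L}{\cosh\{\pi(k-\frac12)/N\}},\quad 1\le k\le K.$$
Let $a_1,\dots,a_K$ solve
$$\sum_{l=1}^K\frac{a_l}{w_k+w_l}=\frac{e^{w_k}-1}{w_k},\qquad 1\le k\le K. \tag{4}$$
The matrix of this system is the Gram matrix of the functions $e^{-w_ks}$ in $L^2(0,\infty)$, so it is invertible. Define
$$g(s)=\sum_{k=1}^Ka_ke^{-w_ks},\qquad \psi(y)=\mathbb 1(y>1)\{1+g(y-1)\},\qquad B_i^\dagger=\psi(Y_i). \tag{5}$$
System (4) says that $\beta(w_k)=0$ for every $k$. The function $\psi$ depends only on $n$ and $L$.

The estimator $\widehat\theta$ maximizes over $\Theta$ the concave criterion
$$\ell^\dagger(\theta)=\sum_{i=1}^n\left[B_i^\dagger\log p(X_i;\theta)+(1-B_i^\dagger)\log\{1-p(X_i;\theta)\}\right]. \tag{6}$$
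With $\widehat p_i=p(X_i;\widehat\theta)$, the sandwich matrix is $\widehat\Sigma=\widehat A^{-1}\widehat V\widehat A^{-1}$, where
$$\widehat A=\frac1n\sum_i\widehat p_i(1-\widehat p_i)X_iX_i^\top,\qquad \widehat V=\frac1n\sum_i(B_i^\dagger-\widehat p_i)^2X_iX_i^\top.$$

### 3.2 Variable selection

Following Zou (2006) and Burke and Patilea (2021), let $\widehat\theta_\lambda$ maximize
$$\ell^\dagger(\theta)-\lambda\sum_{j\ge1}|\theta_{(j)}|/|\widehat\theta_{(j)}|$$
over $\Theta$. The intercept $\theta_{(0)}$ carries no penalty, and a penalized coefficient with $\widehat\theta_{(j)}=0$ is held at zero.

## 4 Asymptotic results

**Assumption 1** *(The design and the parameter set).* The vector $X\in\mathbb R^{d+1}$, with $X_{(0)}=1$, is bounded, and $\mathbb E(XX^\top)$ is invertible. The set $\Theta$ is compact and convex with nonempty interior.

**Assumption 2** *(No atoms).* The law of $X$ has no atoms.

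One continuous covariate is enough for Assumption 2, which is needed only for the lower bounds. The symbols $\lesssim$ and $\asymp$ refer to inequalities for all large $n$, with constants depending only on $L$, $\Theta$, the law of $X$ and the constants $H,\kappa_1,\kappa_2$ introduced below. Put
$$r_n=\frac{1}{\sqrt{n\log n}}\exp\left\{2\sqrt{\frac{L\log n}{\pi}}\right\}.$$
Then $r_n=n^{-1/2+o(1)}$ and $\sqrt n\,r_n\to\infty$. For a model $\mathcal Q$, let
$$\mathcal R_n(\mathcal Q)=\inf_{\widetilde\theta}\sup_{\mathcal Q}\big(\mathbb E\|\widetilde\theta-\theta_0\|^2\big)^{1/2},$$
where $\theta_0$ is the true parameter and the infimum is over all estimators.

### 4.1 Rate of convergence, normality and oracle properties

**Lemma 1.** *The function $\psi$ in (5) satisfies*
$$\sup_{0<v\le L}|\beta(v)|=o(n^{-1/2}),\qquad \sup_{0<v\le L}\int_1^\infty\psi(t)^2ve^{-vt}dt\lesssim nr_n^2,\qquad \sup|\psi|\lesssim e^{2\rho}=n^{o(1)}.$$

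**Theorem 1.** *Let Assumption 1 hold.*

1. *$\sup_{\mathcal P^+}\mathbb E\|\widehat\theta-\theta_0\|^2\lesssim r_n^2$.*
2. *Along every sequence of laws in $\mathcal P^+$ whose parameters stay in a compact subset of the interior of $\Theta$,*
$$\sqrt n\,\widehat\Sigma^{-1/2}(\widehat\theta-\theta_0)\rightsquigarrow N_{d+1}(0,I).$$
3. *Fix a law in $\mathcal P^+$ with $\theta_0$ interior to $\Theta$. Let $\lambda/\sqrt n\to0$ and $\lambda/(nr_n^2)\to\infty$; for example, $\lambda=n^{1/4}$. With probability tending to one, $\widehat\theta_\lambda$ and $\theta_0$ have the same set of nonzero slopes. Moreover, $\widehat\theta_\lambda$ is within $o_{\mathbb P}(n^{-1/2})$ of the maximizer of (6) over the true submodel.*

Ordinary sandwich intervals are therefore asymptotically valid, uniformly over the latency and the risk score.

### 4.2 The lower bound

Identify triples in $\mathcal P$ that agree almost surely, and define the distance between $(\theta,w,F)$ and $(\theta',w',F')$ as
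$$\|\theta-\theta'\|+\mathbb E\{1\wedge|\log w(X)-\log w'(X)|\}+\mathbb E\,\mathrm{TV}(F_X,F'_X),$$
where TV is total variation distance. This metric is complete: the second term metrizes convergence in probability of $\log w(X)$, and the third is the total variation distance between joint laws of $(X,T_0)$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and fix $j\in\{0,\dots,d\}$.*

1. *For every nonempty open set $\mathcal U\subset\mathcal P$ there is $a>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\widetilde\theta}\ \sup_{\mathcal U}\ \Pr\big(|\widetilde\theta_{(j)}-\theta_{0,(j)}|\ge ar_n\big)\ge\tfrac14 .$$
*Consequently,*
$$\mathcal R_n(\mathcal P)\asymp\mathcal R_n(\mathcal P^+)\asymp r_n .$$
2. *For every sequence of estimators and every positive sequence $\epsilon_n=o(r_n)$, the points of $\mathcal P$ at which $\widetilde\theta_{(j)}-\theta_{0,(j)}=O_{\mathbb P}(\epsilon_n)$ form a meagre set.*

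The normality theorem of Burke and Patilea concerns a fixed law, so part 2 is the relevant comparison. By Baire's theorem, every estimator fails to be root-$n$ consistent on a dense set of fixed laws. Their conclusion thus cannot be extended to $\mathcal P$ by any method, although its studentized version can, by Theorem 1. Part 1 also shows that the dependent censoring permitted by (2) costs only a constant factor.

### 4.3 Finite follow-up

Suppose that the study ends at time $H\ge1$ on the scale of (1), so that $Y=T\wedge C\wedge H$ and $\Delta=\mathbb 1(T\le C\wedge H)$. Write $\mathcal R_{n,H}$ for the corresponding minimax risk.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\mathcal Q$ be $\mathcal P$ or $\mathcal P^+$. If $1<H<\infty$, then*
$$\mathcal R_{n,H}(\mathcal Q)=\frac1{\sqrt n}\exp\left[\left\{\frac12\log\frac{\sqrt H+1}{\sqrt H-1}+o(1)\right\}\frac{\log n}{\log\log n}\right].$$
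*If $H=1$, then $\liminf_n\mathcal R_{n,1}(\mathcal Q)>0$.*

Any fixed extension of follow-up beyond the threshold therefore makes a nearly parametric rate possible. The case $H=1$ also applies, under longer follow-up, to every estimator that uses only $(Y\wedge1,\Delta,X)$. This includes the estimator of Burke and Patilea with Kaplan–Meier weights, or with Beran weights at any deterministic bandwidth. None of these is uniformly consistent over $\mathcal P$.

### 4.4 An unknown Weibull baseline

Return to unlimited follow-up, with time measured in units of $\tau$. Fix $0<\kappa_1\le\kappa_2<\infty$. Define $\mathcal P^{\rm W}$ like $\mathcal P^+$, but replace the right side of (2) by $\exp(-Wt^\kappa)$, with $\kappa\in[\kappa_1,\kappa_2]$ unknown.

**Theorem 4.** *Under Assumptions 1 and 2,*
$$r_n\lesssim\mathcal R_n(\mathcal P^{\rm W})\lesssim r_n(\log n)^{7/2}.$$

The estimator chooses $\widehat\kappa$ on half of the sample and uses the labels $\psi(Y_i^{\widehat\kappa})$ on the other half. The choice of $\widehat\kappa$ is described in the proof.

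## 5 Discussion

With a Cox model for censoring, Burke and Patilea leave the baseline free and restrict the risk score. We have shown that the roles can be exchanged. With a known baseline and unlimited follow-up, the exchange multiplies the minimax error by a factor of exact order $\sqrt n\,r_n$. Some restriction on the baseline is necessary, because a baseline that is flat between $\tau$ and the end of the study gives the experiment $H=1$.

Under independent censoring, the exact values of the censoring times beyond $\tau$ enter only the censoring factor of the likelihood. Theorem 3 shows that uniformly consistent estimation of $\theta$ over $\mathcal P$ is nevertheless impossible without them.

The results are asymptotic, with $d$ fixed, and we report no numerical experiments. The constants have not been optimized, and (4) is an ill-conditioned system that calls for high-precision arithmetic. We have not treated adaptation to unknown $\tau$ or $L$, and we do not know whether a logarithmic loss is necessary in Theorem 4.

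## 6 Appendix

### 6.1 Proofs of the upper bounds

The first proof uses a rational product with geometrically clustered zeros, as in Newman (1964), and the classical contour formula for rational interpolation (Walsh, 1969).

**Proof of Lemma 1.** The definition of $N$ gives $\rho=\sqrt{L\log n/\pi}+O(1)$. Hence
$$e^{2\rho}/\rho\asymp\sqrt n\,r_n,\qquad e^{-\pi N/2}\le e^{-3\rho}n^{-1/2}. \tag{7}$$
Let
$$\Pi(z)=\prod_{k=1}^K\frac{z-w_k}{z+w_k},$$
which has modulus one on the imaginary axis.

*Step 1: $\Pi$ on $(0,L]$.* Put $h=\pi/N$, $u_k=(k-\frac12)h$ and $\phi(u)=-\log\tanh(u/2)$. The function $\phi$ is positive and decreasing on $(0,\infty)$, with integral $\pi^2/4$. For $v=L/\cosh u$ with $u\ge0$, the identity
$$\frac{\cosh u-\cosh u'}{\cosh u+\cosh u'}=\tanh\frac{u+u'}2\,\tanh\frac{u-u'}2$$
gives
$$-\log|\Pi(v)|=\sum_{k=1-K}^K\phi(|u-u_k|).$$
If $u\le\pi N/2$, at least $\lfloor K/2\rfloor$ of these lattice points lie on each side of $u$. The $l$th on either side is within $lh$ of $u$. Therefore
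$$-\log|\Pi(v)|\ge\frac2h\int_h^{\pi N/2}\phi=\frac{\pi N}2-2\log N-O(1).$$
If $u>\pi N/2$, then $v\le2Le^{-\pi N/2}$ and $|\Pi(v)|\le1$. In both cases, (7) yields
$$v|\Pi(v)|\lesssim N^2e^{-3\rho}n^{-1/2},\qquad 0<v\le L. \tag{8}$$

*Step 2: $\Pi$ far from the origin.* Comparison with $\int_0^\infty du/\cosh u=\pi/2$ shows that $2\sum w_k=\rho^2+O(1)$. In particular, $\sum w_k^3\lesssim\rho^2$. Expanding the logarithm of each factor, we find for $|z|\ge\rho/2$ that
$$\Pi(z)=\exp\{-\rho^2/z+O(1/\rho)\},\qquad \left|\frac{\Pi'(z)}{\Pi(z)}\right|=\left|\sum_k\frac{2w_k}{z^2-w_k^2}\right|\lesssim1. \tag{9}$$

*Step 3: the size of $g$.* Let $J(z)=(e^z-1)/z$ and
$$f(z)=\frac1{2\pi i}\oint_{|\zeta|=R}J(\zeta)\,\frac{1-\Pi(z)/\Pi(\zeta)}{\zeta-z}\,d\zeta. \tag{10}$$
The integrand has poles in $\zeta$ only at the $w_k$, so $f$ does not depend on $R>L$. By partial fractions, $f$ is a linear combination of the functions $1/(z+w_k)$. Cauchy's formula gives $f(w_k)=J(w_k)$. By uniqueness in (4), $f$ is the Laplace transform of $g$.

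Take $R=\rho$ and $\zeta=\rho e^{i\alpha}$, and put $\xi=\max(\rho\cos\alpha,0)$. Then $|J(\zeta)|\le2e^\xi/\rho$, and $|\Pi(\zeta)|^{-1}\lesssim e^\xi$ by (9). For real $y$,
$$\left|\frac{1-\Pi(iy)/\Pi(\zeta)}{\zeta-iy}\right|\lesssim\frac{e^\xi}{1+|\zeta-iy|}.$$
When $|\zeta-iy|\le1$, this follows from the second bound in (9); otherwise it is immediate. The right side has $L^2(dy)$ norm $\lesssim e^\xi(1+\rho|\cos\alpha|)^{-1/2}$. Plancherel's theorem and Minkowski's inequality now give
$$\|g\|_2\lesssim\int_{-\pi}^{\pi}\frac{e^{2\xi}\,d\alpha}{(1+\rho|\cos\alpha|)^{1/2}}\lesssim\frac{e^{2\rho}}\rho .$$
The last step uses Laplace's method on $|\alpha|\le\pi/3$ and the bound $e^\rho$ elsewhere. The second moment in the lemma is at most $2+2L\|g\|_2^2$, so (7) proves the second assertion.

The span of the $e^{-w_ks}$ has the orthonormal (Takenaka–Malmquist) basis with Laplace transforms
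$$\frac{\sqrt{2w_k}}{z+w_k}\prod_{l<k}\frac{z-w_l}{z+w_l}.$$
Its $k$th member equals $\sqrt{2w_k}$ at $s=0$. Every translate $g(s+\cdot)$ lies in this span. By the Cauchy–Schwarz inequality, $g(s)^2\le(2\sum w_k)\|g\|_2^2\lesssim e^{4\rho}$ for $s\ge0$. This proves the third assertion.

*Step 4: the bias.* By (3) and (5), $\beta(v)=ve^{-v}\{f(v)-J(v)\}$ for every $v>0$. Choose $R\in\{\rho,\rho+2\}$ with $|R-v|\ge1$. Then (10) reads
$$f(v)=J(v)\mathbb 1(v<R)-\frac{\Pi(v)}{2\pi i}\oint_{|\zeta|=R}\frac{J(\zeta)\,d\zeta}{\Pi(\zeta)(\zeta-v)}.$$
On this circle, $|J/\Pi|\lesssim e^{2\rho}/\rho$. Hence
$$|\beta(v)|\lesssim\mathbb 1(v>\rho)+v|\Pi(v)|e^{2\rho-v},\qquad v>0. \tag{11}$$
For $v\le L$, (8) and (11) give $|\beta(v)|\lesssim N^2e^{-\rho}n^{-1/2}=o(n^{-1/2})$. ∎

**Proof of Theorem 1.** Let $U=n^{-1}\sum_i\{B_i^\dagger-p(X_i;\theta_0)\}X_i$. The Hessian of $-\ell^\dagger/n$ does not involve the labels. By Assumption 1 and Chebyshev's inequality, its eigenvalues exceed a constant $c>0$ throughout $\Theta$, except on an event of probability $O(1/n)$. Off that event,
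$$0\le\{\ell^\dagger(\widehat\theta)-\ell^\dagger(\theta_0)\}/n\le U^\top(\widehat\theta-\theta_0)-\tfrac c2\|\widehat\theta-\theta_0\|^2,$$
so $\|\widehat\theta-\theta_0\|\le2\|U\|/c$. Since $\Theta$ is bounded, we obtain
$$\mathbb E\|\widehat\theta-\theta_0\|^2\lesssim\|\mathbb E\{(B^\dagger-B)X\}\|^2+\frac{1+\mathbb E\{(B^\dagger)^2\}}n. \tag{12}$$
This holds for any label that is a fixed function of one observation. Part 1 follows from (3) and Lemma 1.

For part 2, write $p=p(X;\theta_0)$, $A=\mathbb E\{p(1-p)XX^\top\}$ and $V_n=\mathrm{Var}\{(B^\dagger-p)X\}$. Since $B^\dagger=0$ when $B=0$,
$$\mathbb E\{(B^\dagger-p)^2\mid X\}\ge p^2(1-p).$$
Also $\mathbb EU=o(n^{-1/2})$, so the eigenvalues of $V_n$ are bounded away from zero. The summands in $U$ are bounded by $n^{o(1)}$. Lindeberg's theorem therefore gives $\sqrt n\,V_n^{-1/2}U\rightsquigarrow N(0,I)$.

With probability tending to one, $\widehat\theta$ is interior. Expansion of the score and part 1 give
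$$\widehat\theta-\theta_0=A^{-1}U+O_{\mathbb P}(r_n^2)=A^{-1}U+o_{\mathbb P}(n^{-1/2}).$$
Part 1 and the bound on the labels also give $\widehat\Sigma-A^{-1}V_nA^{-1}=O_{\mathbb P}(n^{-1/2+o(1)})$. The inverse square root is Lipschitz on positive definite matrices with eigenvalues bounded away from zero, and $\sqrt n(\widehat\theta-\theta_0)=O_{\mathbb P}(n^{o(1)})$. Part 2 follows.

For part 3, the penalty weights of the nonzero slopes are $O_{\mathbb P}(1)$, and the other penalty terms vanish at $\theta_0$. Comparing the penalized criterion at $\widehat\theta_\lambda$ and $\theta_0$ gives
$$\|\widehat\theta_\lambda-\theta_0\|=O_{\mathbb P}(r_n+\lambda/n)=O_{\mathbb P}(r_n).$$
Thus, with probability tending to one, $\widehat\theta_\lambda$ is interior and retains the nonzero slopes. Moreover, $\nabla\ell^\dagger(\widehat\theta_\lambda)=O_{\mathbb P}(nr_n)$. If a null slope $j$ is retained, stationarity requires
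$$\lambda=|\widehat\theta_{(j)}|\,|\partial_j\ell^\dagger(\widehat\theta_\lambda)|.$$
The right side is $O_{\mathbb P}(nr_n^2)$, so this event has vanishing probability. When selection is correct, the gradient of $\ell^\dagger$ within the true submodel is $O_{\mathbb P}(\lambda)$ at $\widehat\theta_\lambda$. Strong concavity places $\widehat\theta_\lambda$ within $O_{\mathbb P}(\lambda/n)=o_{\mathbb P}(n^{-1/2})$ of the submodel maximizer. ∎

### 6.2 Proofs of the lower bounds

We first reduce the problem to the construction of a signed measure, for any follow-up time $H\in[1,\infty]$. For a signed measure $\sigma$ on $(0,L]$, define
$$\mathcal K\sigma(D)=\int\Pr(C>1,\ C\wedge H\in D\mid W=v)\,\sigma(dv).$$
This describes the observations beyond the threshold produced by cured subjects whose censoring rates are distributed as $\sigma$. A point mass at $v$ is denoted by $\delta_v$.

**Lemma 2.** *Let Assumptions 1 and 2 hold. Suppose that probability measures $\mu_n$ and signed measures $\sigma_n\ll\mu_n$ on $(0,L]$ satisfy*
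$$\left\|\frac{d\sigma_n}{d\mu_n}\right\|_\infty\to0,\qquad \int\left(\frac{d\mathcal K\sigma_n}{d\mathcal K\mu_n}\right)^2d\mathcal K\mu_n=O(1/n),\qquad b_n:=\sigma_n((0,L])>0. \tag{13}$$
*Then the probability bound in part 1 of Theorem 2 holds for follow-up time $H$, with $b_n$ in place of $r_n$.*

**Proof.** Choose $(\theta,w,F)\in\mathcal U$ with $\theta$ interior to $\Theta$. Choose $\varepsilon\in(0,\frac12)$ so that $\mathcal U$ contains the ball of radius $64\varepsilon$ about this point. Let $\theta^0=\theta$, and obtain $\theta^1$ by adding $2ab_n$ to coordinate $j$. Since $b_n\to0$, we have $\theta^1\in\Theta$ for large $n$. Put $p_i=p(x;\theta^i)$ and $u=(p_1-p_0)/b_n$. Then $|u|\lesssim a$ uniformly in $x$.

*Step 1: two laws with a latent rate.* For each $x$ and $i\in\{0,1\}$, define
$$\begin{aligned}
M_i&=p_0\{(1-\varepsilon)\delta_{w(x)}+\varepsilon\mu_n\}+iu\sigma_n,\\
M_i'&=(1-p_0)\{(1-\varepsilon)^2\delta_{w(x)}\otimes F_x+\tfrac\varepsilon2\mu_n\otimes\delta_1\}-iu\,\sigma_n\otimes\delta_1,\\
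M_i''&=\frac{1-p_i}{p_i}M_i-M_i'(\,\cdot\times(0,1]).
\end{aligned}$$
Here $M_i$ has mass $p_i$, and
$$M_0''=(1-p_0)\{\varepsilon(1-\varepsilon)\delta_{w(x)}+\tfrac\varepsilon2\mu_n\}.$$
By (13), $|M_1''-M_0''|\le o(1)(\delta_{w(x)}+\mu_n)$ uniformly in $x$, and all six measures are nonnegative for large $n$. The mass of $M_1'$ is that of $M_0'$ minus $p_1-p_0$, so $M_0''$ and $M_1''$ have equal mass.

Given $X=x$, let $(W,T)$ have the law
$$M_i\otimes\delta_\infty+M_i'+M_i''\otimes\delta_{1/n^2}, \tag{14}$$
and generate $C$ by (2). The definition of $M_i''$ ensures that $W$ has law $M_i/p_i$ and that
$$\Pr(T=\infty\mid X=x,W)=p_i. \tag{15}$$
Let $Q_i$ be the resulting law of $(Y,\Delta,X)$.

*Step 2: the two laws are close.* Modify $Q_i$ by recording the last component of (14) as an event at time $1/n^2$, whatever the value of $C$. Call the result $\widetilde Q_i$. Then $\mathrm{TV}(Q_i,\widetilde Q_i)\le L/n^2$, and the last component contributes equally to $\widetilde Q_0$ and $\widetilde Q_1$.

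The other components differ by $u\,\sigma_n\otimes(\delta_\infty-\delta_1)$. Subjects with $T=\infty$ and $T=1$ give the same observation when $C<1$. Given $x$, the difference $\widetilde Q_1-\widetilde Q_0$ therefore consists of $u\mathcal K\sigma_n$ on $\{\Delta=0\}$ and a mass $-u\mathcal K\sigma_n([1,H])$ at $(Y,\Delta)=(1,1)$. On these two sets, $\widetilde Q_0$ dominates $\varepsilon p_0\mathcal K\mu_n$ and the mass $\frac\varepsilon2(1-p_0)\mathcal K\mu_n([1,H])$, respectively. By (13) and the Cauchy–Schwarz inequality,
$$\chi^2(\widetilde Q_1,\widetilde Q_0)=O\{a^2/(\varepsilon n)\}.$$
Since $1+\chi^2$ is multiplicative over products, we can fix $a>0$ so small that $\mathrm{TV}(Q_0^{\otimes n},Q_1^{\otimes n})\le\frac18+o(1)$.

*Step 3: removing the latent rate.* We randomize over a fine partition, in the manner of Robins and Ritov (1997). Divide the covariate space into $n^3$ cells of equal probability, and attach an independent uniform variable to each cell. Let $w_i^*(x)$ be the quantile function of $M_i/p_i$ evaluated at the variable attached to the cell of $x$. Let $F^*_{i,x}$ be the conditional law of $T$ under (14), given $T<\infty$ and $W=w_i^*(x)$. This defines a random point $(\theta^i,w_i^*,F_i^*)$ of $\mathcal P$.

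With probability at least $1-1/n$, the $n$ covariates fall in different cells. Given such covariates, (15) shows that the averaged sampling law agrees with that under $Q_i^{\otimes n}$. The two averaged laws are therefore within $\frac18+o(1)$ in total variation.

It remains to check that the random points usually belong to $\mathcal U$. First, $\Pr\{w_i^*(x)\ne w(x)\}\le\varepsilon+o(1)$. Next, compare the law of $(W,T)$ given $T<\infty$ with $(M_i/p_i)\otimes F_x$. They have the same first marginal, and both dominate $\{(1-\varepsilon)^2-o(1)\}\delta_{w(x)}\otimes F_x$. Hence $\mathbb E\,\mathrm{TV}(F^*_{i,x},F_x)\le2\varepsilon+o(1)$. These bounds are uniform in $x$, so the expected distance from $(\theta,w,F)$ is at most $3\varepsilon+o(1)$. By Markov's inequality, each random point lies outside $\mathcal U$ with probability at most $1/16$ for large $n$.

Given an estimator, test $i=0$ against $i=1$ by choosing the nearer of $\theta^0_{(j)}$ and $\theta^1_{(j)}$. The two error probabilities sum to at least $\frac78-o(1)$. They also sum to at most
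$$2\sup_{\mathcal U}\Pr(|\widetilde\theta_{(j)}-\theta_{0,(j)}|\ge ab_n)+\tfrac18 .$$
The lemma follows. ∎

**Proof of Theorem 2.** In this proof only, take $N=(\log n)/\pi$ and $\rho=\sqrt{LN}$. On the right half-plane slit along $(0,L]$, define
$$\Phi(z)=\exp\{N\arcsin(L/z)\},\qquad q(z)=\frac{\rho^2z}{(z+\rho)^4},$$
using the principal branch. We have $|\Phi|\le e^{\pi N/2}=\sqrt n$, and $|\Phi|=1$ on the imaginary axis away from zero. The boundary values on the slit are
$$\Phi(v\mp i0)=\sqrt n\,\exp\{\pm iN\operatorname{arccosh}(L/v)\}.$$
Define a signed measure on $(0,L]$ by
$$\nu(dv)=\frac{\sqrt n}{\pi}\sin\{N\operatorname{arccosh}(L/v)\}\,q(v)\,dv.$$
For $R>L$, let $\Gamma_R$ be the positively oriented boundary of $\{|z|\le R,\ \operatorname{Re}z\ge0\}$. Collapsing this contour onto the slit gives, for every entire function $\varphi$,
$$\int\varphi\,d\nu=\frac1{2\pi i}\oint_{\Gamma_R}\varphi(z)\Phi(z)q(z)\,dz. \tag{16}$$
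The endpoints of the slit contribute nothing, because the integrand is bounded near them.

*The total mass.* Take $\varphi(z)=e^z$ and $R=\rho$. The diameter contributes $O(1)$, since $|q|\le1/\rho$ there. On the arc $z=\rho e^{i\alpha}$, $|\alpha|\le\pi/2$,
$$z+N\arcsin(L/z)=2\rho\cos\alpha+O(1/\rho),\qquad zq(z)=\{2\cos(\alpha/2)\}^{-4}.$$
Laplace's method gives
$$\int e^v\,\nu(dv)=\frac{1+O(1/\rho)}{2\pi}\int_{-\pi/2}^{\pi/2}\frac{e^{2\rho\cos\alpha}\,d\alpha}{\{2\cos(\alpha/2)\}^4}+O(1)\asymp\frac{e^{2\rho}}{\sqrt\rho}. \tag{17}$$

*The observable part.* For $s>0$, put $m(s)=\int ve^{-sv}\nu(dv)$. Take $\varphi(z)=ze^{-sz}$ in (16) and let $R\to\infty$. The contribution of the arc vanishes, since $zq(z)=O(R^{-2})$. Thus
$$m(s)=-\frac1{2\pi}\int_{\mathbb R}e^{-isy}G(y)\,dy,\qquad G(y)=\frac{-(y/\rho)^2}{(1+iy/\rho)^4}\,e^{-iN\operatorname{arcsinh}(L/y)}.$$
The derivative of the phase has modulus at most $NL/y^2=(\rho/y)^2$. It follows that $G$, with $G(0)=0$, is Lipschitz, and that
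$$|G(y)|+|G'(y)|\lesssim\{1+(y/\rho)^2\}^{-1}.$$
Plancherel's theorem, applied to $G$ and $G'$, yields
$$\int_0^\infty(1+s^2)\,m(s)^2\,ds\lesssim\rho. \tag{18}$$

Now let $\mu_n$ be uniform on $(0,L]$, and put $\sigma_n(dv)=(n\rho)^{-1/2}e^v\nu(dv)$. Since $q\le L/\rho^2$ on $(0,L]$, we have $\|d\sigma_n/d\mu_n\|_\infty\lesssim\rho^{-5/2}$. At time $1+s$, the density of $\mathcal K\sigma_n$ is $(n\rho)^{-1/2}m(s)$, while that of $\mathcal K\mu_n$ is
$$L^{-1}\int_0^Lve^{-v(1+s)}dv\gtrsim(1+s)^{-2}.$$
Hence (18) gives the second condition in (13). By (17), $b_n\asymp n^{-1/2}e^{2\rho}/\rho\asymp r_n$. Lemma 2 and Theorem 1 prove part 1.

For part 2, let $\mathcal A_l$ be the set of points of $\mathcal P$ at which
$$\Pr(|\widetilde\theta_{(j)}-\theta_{0,(j)}|>l\epsilon_n)\le\tfrac18\qquad\text{for every }n\ge l.$$
Exponential laws with rates $v$ and $v'$ are within $1\wedge|\log v-\log v'|$ in total variation. The law of the sample is therefore continuous on $\mathcal P$ in total variation, for each $n$. The displayed probability is then lower semicontinuous, so $\mathcal A_l$ is closed. It has empty interior by part 1, because $l\epsilon_n=o(r_n)$. Every point at which the error is $O_{\mathbb P}(\epsilon_n)$ belongs to the meagre set $\bigcup_{l\ge1}\mathcal A_l$. ∎

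### 6.3 Proofs for finite follow-up and Weibull censoring

The next proof uses polynomial extrapolation, as do Demanet and Townsend (2019) and Batenkov et al. (2019) for analytic and entire functions.

**Proof of Theorem 3.** First let $1<H<\infty$, and put
$$x_H=\frac{H+1}{H-1},\qquad R_H=x_H+\sqrt{x_H^2-1}=\frac{\sqrt H+1}{\sqrt H-1}.$$

*Upper bound.* Let $P_l$ be the orthonormal Legendre polynomials on $[1,H]$. They satisfy $|P_l|\lesssim\sqrt{l+1}$ on $[1,H]$ and $|P_l|\lesssim\sqrt{l+1}\,R_H^l$ on $[0,1]$. Define
$$g_k=\sum_{l<k}\Big(\int_0^1P_l\Big)P_l .$$
Then $|g_k|\lesssim k^2R_H^k$ on $[1,H]$, and $\int_1^Hg_kP=\int_0^1P$ for every polynomial $P$ of degree less than $k$. Use in (6) the label
$$B^\dagger=\mathbb 1(Y>1)+g_k(Y)\mathbb 1(1<Y<H).$$
It vanishes for susceptible subjects. For a cured subject with $W=v$, its bias is
$$\int_1^Hg_k(t)ve^{-vt}dt-\int_0^1ve^{-vt}dt.$$
On $[0,H]$, the function $ve^{-vt}$ is within $L(LH)^k/k!$ of its Taylor polynomial of degree $k-1$. Take the least $k$ with $(LH)^k/k!\le n^{-1/2}$, so that $k\sim\log n/(2\log\log n)$. By (12), the root mean squared error is $\lesssim k^2R_H^kn^{-1/2}$, as required.

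*Lower bound.* For an integer $k$, put $h=L/(k+1)$. Let $\mathcal L$ be the increasing affine map from $[e^{-hH},e^{-h}]$ onto $[-1,1]$, and let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$. The identity
$$D(t)=e^{-ht}\,\mathsf T_k\{\mathcal L(e^{-ht})\}=\int e^{-vt}\nu(dv)$$
defines a signed measure $\nu$ on $\{h,2h,\dots,L\}$. The coefficients of $\mathcal L$ are $O(k)$, and the absolute coefficients of $\mathsf T_k$ sum to at most $3^k$. Hence the total mass $\|\nu\|$ of $|\nu|$ is at most $(c_0k)^k$ for a constant $c_0$.

On $[1,H]$ we have $|D|\le1$, and $|D'|\lesssim k^2$ because $|\mathsf T_k'|\le k^2$ on $[-1,1]$. Also $\mathcal L(1)\to x_H$, so $D(0)=R_H^{k\{1+o(1)\}}$. Take the largest $k$ with $(c_0k)^k\le\sqrt n$. Again $k\sim\log n/(2\log\log n)$. Put
$$\sigma_n=n^{-1/2}k^{-2}\nu,\qquad \mu_n=\tfrac12\delta_L+\tfrac12|\nu|/\|\nu\|.$$
Then $\|d\sigma_n/d\mu_n\|_\infty\le2k^{-2}$. The measure $\mathcal K\nu$ has density $-D'$ on $(1,H)$ and mass $D(H)$ at $H$. The corresponding density and mass of $\mathcal K\mu_n$ are bounded away from zero. Thus (13) holds with $b_n=n^{-1/2}k^{-2}D(0)$, and Lemma 2 gives the lower bound.

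*The case $H=1$.* For any positive sequence $\eta_n\to0$, take
$$\sigma_n=\eta_n(e^L\delta_L-e^{L/2}\delta_{L/2}),\qquad \mu_n=\tfrac12(\delta_L+\delta_{L/2}).$$
Now $\mathcal K\sigma_n=0$, so Lemma 2 gives $\liminf\mathcal R_{n,1}(\mathcal P)/\eta_n>0$. If the risk tended to zero along a subsequence, choosing $\eta_n=\mathcal R_{n,1}(\mathcal P)^{1/2}+1/n$ on that subsequence would give a contradiction. ∎

**Proof of Theorem 4.** The lower bound follows from Theorem 2 by fixing $\kappa$ and changing the time scale. For the upper bound, let $N$, $\rho$, $K$, $\psi$ and $\Pi$ be as in Lemma 1 and its proof.

*Step 1: estimating the shape.* Let $\chi$ have Laplace transform $\rho\Pi(z)/(z+\rho)^2$, and extend it by zero to negative arguments. Fourier inversion shows that $\chi$ is continuous and $|\chi|\le\frac12$. On $(0,\infty)$, its derivative is a nonzero combination of the $K+2$ functions $e^{-w_ks}$, $e^{-\rho s}$ and $se^{-\rho s}$. By Rolle's theorem it has at most $K+1$ zeros, so $\chi$ has total variation at most $K+2$.

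Put $M(\kappa')=\mathbb E\chi(Y^{\kappa'}-1)$, and let $\widehat M(\kappa')$ be its empirical version on the first half of the sample. Set $\eta_n=(K+2)\sqrt{2\log n/n}$. An empirical distribution function based on $n'$ observations has uniform error exceeding $t$ with probability at most $2e^{-2n't^2}$ (Massart, 1990). Integration by parts therefore gives
$$\sup_{\kappa'}|\widehat M(\kappa')-M(\kappa')|\le\eta_n \tag{19}$$
with probability $1-O(1/n)$. Let $\widehat\kappa$ be the largest $\kappa'\in[\kappa_1,\kappa_2]$ with $\widehat M(\kappa')\le2\eta_n$, or $\kappa_1$ if there is none.

For an exponential variable $C'$ with rate $v$,
$$\omega(v):=\mathbb E\chi(C'-1)=\frac{\rho ve^{-v}\Pi(v)}{(v+\rho)^2}.$$
This is positive for $v>L$. By (8), $|\omega(v)|\le n^{-1/2}$ for $v\le L$ and large $n$. In particular, $|M(\kappa)|\le n^{-1/2}$. On the event (19), it follows that
$$\widehat\kappa\ge\kappa,\qquad M(\widehat\kappa)\le3\eta_n. \tag{20}$$

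*Step 2: $M$ controls the bias.* Fix $\kappa'\in[\kappa,\kappa_2]$, and put $\gamma=\kappa/\kappa'\in[\kappa_1/\kappa_2,1]$. Let $Z$ be an independent positive variable with Laplace transform $e^{-t^\gamma}$. Given $(X,T,W)$, the variable $C^{\kappa'}$ is distributed as an exponential variable with random rate $W'=W^{1/\gamma}Z$. Hence $M(\kappa')=\mathbb E\{B\omega(W')\}$.

For $\gamma<1$, the conditional density of $W'$ is the stable series (Feller, 1971, Section XVII.6)
$$\frac1{\pi v}\sum_{l\ge1}(-1)^{l+1}\frac{\Gamma(\gamma l+1)}{l!}\sin(\pi\gamma l)\,(Wv^{-\gamma})^l .$$
We have $\Gamma(\gamma l+1)\le l!$ and $|\sin(\pi\gamma l)|\le l\sin(\pi\gamma)$. For $v\ge\rho$ and large $n$, the first term thus dominates, and the density is $\asymp W\sin(\pi\gamma)v^{-\gamma-1}$ uniformly in $W$ and $\gamma$. By (9), $\omega\asymp e^{-2\rho}$ on $[\rho,\rho+1]$. Consequently,
$$\Pr(W'>\rho\mid W)\lesssim\rho\Pr(\rho<W'<\rho+1\mid W)\lesssim\rho e^{2\rho}\,\mathbb E\{|\omega(W')|\mid W\}. \tag{21}$$
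For $\gamma=1$ this is trivial, since $W'=W\le L$.

The last term in (11) is at most $9\rho e^{2\rho}|\omega(v)|$ when $v\le2\rho$. When $v>2\rho$, (9) bounds it by a constant multiple of $ve^{-(v-\rho)^2/v}\le ve^{-v/4}$. Thus
$$|\beta(v)|\lesssim\mathbb 1(v>\rho)+\rho e^{2\rho}|\omega(v)|,\qquad v>0.$$
Since $|\omega|\le\omega+2n^{-1/2}$, combining this with (21) gives
$$\mathbb E\{B|\beta(W')|\}\lesssim\rho e^{2\rho}\{M(\kappa')+2n^{-1/2}\}. \tag{22}$$

*Step 3: the risk.* Maximize (6) on the second half of the sample with labels $\psi(Y_i^{\widehat\kappa})$, and apply (12) conditionally on the first half. On the event (19), the bounds (20), (22) and (7) show that the bias is
$$\lesssim\rho e^{2\rho}\eta_n\asymp r_n(\log n)^{7/2}.$$
The variance term is $\lesssim e^{4\rho}/n\asymp r_n^2\log n$ by Lemma 1. Since $\Theta$ is bounded, the complementary event adds only $O(1/n)$ to the mean squared error. ∎
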